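# The Price of Optimal Confidence: No Bandit Strategy Matches Both UCB and MOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimally Confident UCB and its successors satisfy both the worst-case regret bound of MOSS and the problem-dependent bound of UCB. I show that no strategy can match the actual regrets of both. Every strategy with the problem-dependent bound suffers about $K^{1/3}$ times the regret of MOSS on some $K$-armed Gaussian bandit. More generally, a strategy can stay within a factor $A$ of UCB and a factor $B$ of MOSS on all instances if and only if $AB^3\gtrsim K$. Against the best symmetric minimax optimal strategy for each instance, the optimal competitive ratio is $K^{1/3}$, and insisting on the problem-dependent bound raises it to $K^{1/2}$. These statements hold for horizons $n\ge K^3$, up to powers of $\log n$.

## 1 Introduction

Bandit strategies are usually ranked by their regret bounds. A strategy that satisfies the best known bounds of two others appears to supersede both. This article shows that for the two best known optimistic strategies the appearance is wrong by a polynomial factor, and determines that factor.

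There are $K$ arms with unknown means $\mu\in\mathbb R^K$ and standard Gaussian noise. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $T_i$ count the pulls of arm $i$ in $n$ rounds. The regret of a strategy $\pi$ is $R^\pi_\mu=\sum_i\Delta_i\,\mathbb E T_i$. When the gaps are at most one, UCB (Auer et al., 2002) satisfies

$$R^\pi_\mu\le A\sum_{i:\Delta_i>0}\frac{\log n}{\Delta_i}\tag{1}$$

for a constant $A$, while MOSS (Audibert and Bubeck, 2009) attains the minimax rate $\sqrt{nK}$.

Lattimore (2015) observed that MOSS can violate (1) badly. With $n=K^3$, two nearly tied arms and $K-2$ poor ones, its regret is of order $K^2$, against $K\log K$ for UCB (see also Lattimore, 2018). He proposed Optimally Confident UCB (OCUCB), which is minimax optimal and satisfies a refinement of (1). Property (1) is now called *sub-UCB* and has become a standard design goal (Lattimore, 2018; Qin et al., 2025).

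The lower bounds of Lattimore (2015, 2016, 2018) show that the refined guarantees nearly cannot be improved on an instance and all its neighbours at once. They do not say how much is lost on an individual instance by preferring OCUCB to MOSS. The two indices differ only inside a logarithm, so one might expect a logarithmic loss at most.

My contribution is to show that the loss is polynomial, that no other sub-UCB strategy avoids it, and that the best compromise can be identified. Let $R^*_\mu$ be the smallest regret at $\mu$ of any minimax optimal strategy that treats the arms symmetrically. The table gives the smallest achievable worst-case ratio of regret to benchmark, up to powers of $\log n$.

| Benchmark | Best sub-UCB strategy | Best strategy |
|---|---|---|
| $\min\{R^{\rm ucb}_\mu,R^{\rm moss}_\mu\}$ | $K^{1/3}$ | $K^{1/4}$ |
| $R^*_\mu$ | $K^{1/2}$ | $K^{1/3}$ |

Each row comes from a complete trade-off curve with matching upper and lower bounds.

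The lower bound uses the free exploration of greedy play among many good arms, identified by Bayati et al. (2020) and studied further by Jedor et al. (2021). Lemma 7 adapts the argument of Bayati et al. to MOSS. It is also known that subsampling exploits multiple optimal arms and that one cannot adapt to their number (Zhu and Nowak, 2020; de Heide et al., 2021; Ji et al., 2026). The greedy and subsampling strategies in those works give up the minimax rate, whereas my lower bounds compare only with strategies that keep it. A benchmark analogous to $R^*_\mu$ was used for offline problems by Xiao et al. (2021), who showed that it cannot be matched there up to a constant.

## 2 Notation, Algorithms and Theorems

Throughout, $K\ge2$, $n\ge K^3$, and $n$ exceeds a sufficiently large constant. Strategies may depend on $n$ and $K$. Define

$$L=\log n,\qquad y=\sqrt{K/n},\qquad N(x)=|\{i:\Delta_i\le x\}|,\qquad \Theta=\{\mu:\Delta_{\max}\le1\},$$

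where $\Delta_{\max}=\max_i\Delta_i$. Note that $y\le\min\{1/K,n^{-1/3}\}$. Unless stated otherwise $\mu\in\Theta$. I write $f\lesssim g$ if $f\le Cg$ for a constant $C$. A strategy is *$A$-sub-UCB* if (1) holds for every $\mu\in\Theta$ with a unique optimal arm.

The rewards of each arm are drawn in advance, and $\hat\mu_{i,s}$ is the average of the first $s$ rewards of arm $i$. A strategy that restarts uses a new, independent table of rewards.

An *index strategy* pulls each arm once, in random order, and then always pulls the arm with the largest index. The index of arm $i$ after $s$ pulls is $\gamma_{i,s}=\hat\mu_{i,s}+b_s$. The two examples are

$$\text{MOSS: }\ b_s=\sqrt{\frac4s\log\max\Big\{1,\frac n{Ks}\Big\}},\qquad\qquad \text{UCB: }\ b_s=2w_s,\quad w_s=\sqrt{\frac{8L}s}.$$

The particular version of UCB matters only for the upper bounds. For MOSS it is known that $R_\mu^{\rm moss}\le39\sqrt{nK}+\sum_i\Delta_i$ for all $\mu\in\mathbb R^K$ (Lattimore and Szepesvári, 2020, Theorem 9.1).

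The upper bounds are attained by two variants of one algorithm.

> **Algorithm 1: UCB with a gate.** Input: $G\in(0,y]$ and an integer $r\ge1$. Let $u=\lceil72L/G^2\rceil$.
>
> Run UCB. An arm *passes* when it is pulled for the $(u+1)$th time. The gate *closes* when $r$ arms have passed. At that moment do one of the following.
>
> - **Switch:** restart, and follow MOSS (with the original $n$ and $K$) in the remaining rounds.
> - **Prune:** discard the arms that have not passed, and continue UCB on the others.

**Theorem 1.** *Let $A,B\ge1$. If $\pi$ is $A$-sub-UCB and $R^\pi_\mu\le BR^{\rm moss}_\mu$ for all $\mu\in\Theta$, then*
$$AB^3\gtrsim K/L^2.$$

**Theorem 2.** *For every $B\ge1$ there are $G$ and $r$ such that for all $\mu\in\Theta$,*
$$R^{\rm switch}_\mu\lesssim\Big(1+\frac K{B^3}\Big)R^{\rm ucb}_\mu\qquad\text{and}\qquad R^{\rm switch}_\mu\lesssim BL^2R^{\rm moss}_\mu.$$

UCB is $O(1)$-sub-UCB, so a strategy within a factor $A$ of UCB is $O(A)$-sub-UCB. The first row of the table follows by taking $A$ constant or $A=B$. The constant case of Theorem 1 covers OCUCB and the Ada-UCB strategy of Lattimore (2018).

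A strategy is *symmetric* if relabelling the arms relabels the law of its actions in the same way. Fix any sufficiently large constant $D$, on which other constants may depend. Let $\mathcal M$ be the set of symmetric strategies with

$$R^\pi_\mu\le D\sqrt{nK}\,\max\{1,\Delta_{\max}\}\qquad\text{for all }\mu\in\mathbb R^K,$$

and define $R^*_\mu=\inf_{\pi\in\mathcal M}R^\pi_\mu$. The strategy in the infimum may be tailored to $\mu$, but symmetry stops it from knowing which arm is which.

**Theorem 3.** *Let $A,B\ge1$. If $R^\pi_\mu\le BR^*_\mu$ for all $\mu\in\Theta$, then $B^3\gtrsim K/L^4$. If $\pi$ is also $A$-sub-UCB, then $AB^2\gtrsim K/L^4$.*

**Theorem 4.** *For every $B\ge\max\{2,K^{1/3}\}$ there are $G$ and $r$ such that for all $\mu\in\Theta$,*
$$R^{\rm prune}_\mu\lesssim\Big(1+\frac K{B^2}\Big)R^{\rm ucb}_\mu\qquad\text{and}\qquad R^{\rm prune}_\mu\lesssim BL^3R^*_\mu.$$
*Furthermore, $R^{\rm ucb}_\mu\lesssim\sqrt K\,L^3R^*_\mu$.*

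Measured by the competitive ratio against $R^*_\mu$, no sub-UCB strategy therefore improves on plain UCB by more than logarithmic factors.

### 2.1 The Example

Both lower bounds use the same instance. Given $A\ge1$ and a positive integer $m$ with $16AmL\le K$, let

$$\mu=\big(\underbrace{0,\dots,0}_{m},\ \underbrace{-\Delta,\dots,-\Delta}_{m},\ \underbrace{-\tfrac12,\dots,-\tfrac12}_{K-2m}\big),\qquad\Delta=4\sqrt{\frac{AmL}n}\le y.\tag{2}$$

This is essentially Lattimore's example against MOSS, with the two good arms replicated and moved closer together.

A sub-UCB strategy must pull each arm of the second group about $1/\Delta^2$ times, because that arm might be the unique best. MOSS treats an arm greedily after $1/y^2$ pulls, and then drops an arm of the second group after about $1/(y\Delta)$ pulls in expectation. It drops most of the optimal arms too, since each survives with probability of order $\Delta/y$. One survivor is enough, however, so MOSS is safe once $m$ is somewhat larger than $y/\Delta$.

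For constant $A$ and $n=K^3$ the right choice is $m\asymp(K\log K)^{1/3}$, and the proof below gives

$$R^{\rm moss}_\mu\lesssim K^{4/3}\log^{1/3}K,\qquad\qquad R^{\rm ocucb}_\mu\gtrsim K^{5/3}\log^{-1/3}K.$$

The regret of every strategy is continuous in $\mu$, so the same separation holds on nearby instances with distinct means.

## 3 Proof of Theorem 1

I first describe an index strategy through the times at which its indices fall below a level. Estimates for these times bound the regret of MOSS from above. A change of measure then bounds the regret of $\pi$ from below.

### Part 0: Order of Play

For an index strategy define

$$\underline\gamma_{i,s}=\min_{1\le s'\le s}\gamma_{i,s'},\qquad\qquad\tau_i(v)=\inf\{s\ge1:\gamma_{i,s}<v\}.$$

The time $\tau_i(v)$ is non-increasing in $v$ and depends only on the rewards of arm $i$. Indices of different arms are almost surely distinct. The use of running minima is classical (Weber, 1992).

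**Lemma 5.** *The following hold for any index strategy.*

*(a) If $\tau_j(v)=\infty$ for some $j$, then $T_i\le\tau_i(v)$ for all $i$.*

*(b) If $\sum_{j\ne i}\tau_j(v)\le n/2$, then $T_i\ge\min\{\tau_i(v),n/2\}$.*

*(c) For $s\ge1$, when arm $i$ receives its $(s+1)$th pull, the arms that have already received theirs are exactly those with $\underline\gamma_{j,s}>\underline\gamma_{i,s}$.*

*(d) If $\mu_i\ge\mu_j$, then $\mathbb ET_i\ge\mathbb ET_j$.*

*Proof.* Fix $s\ge1$ and put $v'=\underline\gamma_{i,s}$. Until its $(s+1)$th pull, arm $i$ has index at least $v'$, so no other arm $j$ is pulled more than $\tau_j(v')$ times. If that pull happens, then at that time or earlier arm $i$ was chosen with index exactly $v'$, when all other indices were below $v'$. So each $j\ne i$ has been pulled exactly $\tau_j(v')$ times. This proves (c) and

$$T_i>s\iff s+\sum_{j\ne i}\tau_j(\underline\gamma_{i,s})<n.\tag{3}$$

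For (a), apply (3) with $s=\tau_i(v)$ when this is finite. For (b), if $s=T_i<\min\{\tau_i(v),n/2\}$, then $\underline\gamma_{i,s}\ge v$ and (3) gives the contradiction $T_i>s$. For (d), fix the noise and exchange the two means. By (3) this cannot decrease $T_j$, and afterwards $T_j$ has the law that $T_i$ had before. ∎

### Part 1: The Regret of MOSS

The next lemma concerns a single Gaussian random walk and is proven in Appendix A.

**Lemma 6.** *For the MOSS index and $x\in(0,2]$:*

*(a) $\mathbb E\,\tau_i(\mu_i+x)\lesssim\min\{1/(xy),\,L/x^2\}$.*

*(b) $\mathbb P\{\tau_i(\mu_i-x)=\infty\}\gtrsim\min\{1,x/y\}$.*

*(c) $\mathbb P\{\tau_i(\mu_i+x)>1/x^2\}\gtrsim\min\{1,x/y\}$.*

*(d) If $nx^2\ge1$, then $\mathbb E\min\{n,\tau_i(\mu_i-x)\}\lesssim nx/y$.*

**Lemma 7.** *There is a constant $c_0\ge1$ with the following property. If $0<x\le y$ and $N(x)\ge c_0Ly/x$, then under MOSS every arm with $\Delta_i\ge4x$ satisfies*
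$$\Delta_i\,\mathbb ET_i\lesssim\min\{1/y,\ L/\Delta_i\}.$$

*Proof.* Let $v=\mu^*-2x$. An arm $j$ with $\Delta_j\le x$ has $v\le\mu_j-x$, so by Lemma 6(b) it has $\tau_j(v)=\infty$ with probability $\gtrsim x/y$. These events are independent. For large $c_0$, at least one occurs with probability at least $1-1/n$.

Lemma 5(a) now gives $\mathbb ET_i\le1+\mathbb E\tau_i(v)$. Since $v\ge\mu_i+\Delta_i/2$, the result follows from Lemma 6(a). ∎

### Part 2: The Regret of a Sub-UCB Strategy

The following change of measure is standard (see Garivier et al., 2019).

**Lemma 8.** *Let $z>0$ satisfy $nz^2\ge16$, and let $\mu'$ equal $\mu$ except that $\mu'_i=\mu^*+z$. If $R^\pi_{\mu'}\le nz/4$, then $\mathbb E_\mu T_i\ge(\Delta_i+z)^{-2}$.*

*Proof.* Under $\mu'$ every other arm has gap at least $z$, so $\mathbb E_{\mu'}T_i\ge3n/4$. The relative entropy between the laws of the interaction under $\mu$ and $\mu'$ is $(\Delta_i+z)^2\,\mathbb E_\mu T_i/2$. By Pinsker's inequality,

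$$\frac34\le\frac{\mathbb E_\mu T_i}n+\frac{\Delta_i+z}2\sqrt{\mathbb E_\mu T_i}.$$

If the claim failed, the right side would be at most $1/16+1/2$. ∎

**Lemma 9.** *Let $\mu$ be given by (2). For each arm $i$ in the second group, let $\mu^i$ be obtained by changing its mean to $+\Delta$. If $\pi$ satisfies (1) at every $\mu^i$, then $R^\pi_\mu\ge m/(4\Delta)$.*

*Proof.* Since $K\Delta\le Ky\le1$,

$$R^\pi_{\mu^i}\le AL\Big(\frac{2m}\Delta+2K\Big)\le\frac{4AmL}\Delta=\frac{n\Delta}4.$$

Lemma 8 with $z=\Delta$ gives $\mathbb E_\mu T_i\ge1/(4\Delta^2)$ for each of the $m$ arms. ∎

Each $\mu^i$ lies in $\Theta$ and has a unique optimal arm, so the lemma applies to every $A$-sub-UCB strategy.

### Part 3: Choosing the Number of Copies

If $K\le(32c_0)^{3/2}AL^2$, the theorem holds because $B\ge1$. Otherwise let $m=\lceil c_0(KL/A)^{1/3}\rceil$. Then $m\ge L$ and

$$16AmL\le32c_0K^{1/3}(AL^2)^{2/3}\le K,$$

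so (2) is defined. With $x=\Delta/4$ we have $N(x)\,x/y=\sqrt{Am^3L/K}\ge c_0L$. Lemma 7 therefore gives

$$R^{\rm moss}_\mu\lesssim\frac my+KL\lesssim\frac my,$$

where the last step uses $m\ge L$ and $1/y\ge K$. Combining this with Lemma 9,

$$B\ge\frac{R^\pi_\mu}{R^{\rm moss}_\mu}\gtrsim\frac y\Delta=\frac14\sqrt{\frac K{AmL}}\gtrsim\Big(\frac K{AL^2}\Big)^{1/3}.\qquad∎$$

## 4 Proof of Theorem 2

If the gate closes, there are enough good arms for MOSS to be safe. If there are few good arms, MOSS settles on each of them often enough that UCB cannot be much worse. The proof quantifies both statements.

### Part 0: UCB and the Gate

This part holds for all $\mu\in\mathbb R^K$ and for both variants of Algorithm 1. Let $\mathcal E$ be the event that $|\hat\mu_{i,s}-\mu_i|\le w_s$ for all $i$ and all $s\le n$. A union bound gives $\mathbb P\{\mathcal E^c\}\le2Kn^{-3}\le n^{-2}$.

On $\mathcal E$ the UCB index lies in $[\mu_i+w_s,\mu_i+3w_s]$. Suppose UCB chooses arm $i$, which has been pulled $s\ge1$ times, while arm $j$ is available and has been pulled $s'$ times. Then on $\mathcal E$,

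$$w_{s'}+\Delta_i\le3w_s+\Delta_j.\tag{4}$$

Note that $G/4<w_u\le G/3$. On $\mathcal E$ the following hold up to the moment the gate closes.

- **(U1)** Arm $i$ is pulled at most $1+72L/\Delta_i^2$ times, and it can pass only if $\Delta_i\le G$.
- **(U2)** Once some arm has passed, every arm $j$ has been pulled at least $8L/(G+\Delta_j)^2$ times.
- **(U3)** If $N(G/8)\ge r$, then no arm is pulled more than $36u$ times.

For (U1) take $j$ optimal in (4), and for (U2) take $s=u$. For (U3), if $s\ge36u$ and $\Delta_j\le G/8$, then $w_{s'}\le w_u/2+G/8<w_u$. All such arms $j$ have therefore passed, so the gate has already closed. The bound in (U1) also confirms that UCB is $O(1)$-sub-UCB.

For the rest of this section use Switch with

$$G=y/B,\qquad r=\lceil c_0BL\rceil.$$

Let $U_i$ be the number of pulls of arm $i$ in its UCB phase, and let $T_i$ refer to a full run of MOSS. Then

$$R^{\rm switch}_\mu\le\sum_i\Delta_i\,\mathbb EU_i+\mathbb P\{\text{the gate closes}\}\,R^{\rm moss}_\mu.\tag{5}$$

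### Part 1: Comparison with UCB

The sum in (5) is at most $R^{\rm ucb}_\mu$. Also $\mathbb P\{\mathcal E^c\}R^{\rm moss}_\mu\le\Delta_{\max}\le R^{\rm ucb}_\mu$.

Let $p$ be the probability that $\mathcal E$ holds and the gate closes. It remains to bound $pR^{\rm moss}_\mu$, so assume $p>0$. Then $N(G)\ge r$ by (U1), and by (U2),

$$R^{\rm ucb}_\mu\ge pV,\qquad\text{where }V=\sum_j\frac{L\Delta_j}{(G+\Delta_j)^2}.$$

By Lemma 7 with $x=G$, the arms with $\Delta_i>4G$ contribute $\lesssim V$ to the regret of MOSS. For the others,

$$\sum_{i:\Delta_i\le4G}\Delta_i\,\mathbb ET_i\overset{(a)}\le\frac n{N(4G)}\sum_{i:\Delta_i\le4G}\Delta_i\overset{(b)}\le\frac{25nG^2}{rL}\,V\overset{(c)}\le\frac{25K}{B^3}\,V,$$

where (a) is Chebyshev's sum inequality, which applies by Lemma 5(d), (b) uses $N(4G)\ge r$ and the definition of $V$, and (c) substitutes $G$ and $r$. Hence $pR^{\rm moss}_\mu\lesssim(1+K/B^3)R^{\rm ucb}_\mu$, which proves the first bound.

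### Part 2: Lower Bounds on the Pull Counts of MOSS

Let $\lambda>0$ solve $\sum_j(\Delta_j+\lambda)^{-2}=n/(8L)$, and put $d_i=\Delta_i+\lambda$. Then $8L/n\le\lambda^2\le8Ly^2\le1$. By the Cauchy–Schwarz inequality,

$$\sum_j\frac1{yd_j}\le\frac{\sqrt K}y\sqrt{\frac n{8L}}=\frac n{\sqrt{8L}}.\tag{6}$$

Since $n$ is large, the right side is as small a constant multiple of $n$ as we need.

**Lemma 10.** *There is a constant $c_1>0$ such that MOSS satisfies the following.*

*(a) If $d_i\le d\le2$, then $\mathbb ET_i\gtrsim\min\{1,d/y\}/d^2$.*

*(b) If $2d_i\le x\le y$ and $xN(2x)\le c_1y$, then $\mathbb ET_i\gtrsim nx/y$.*

*Proof.* For (a) let $v=\mu_i+d$, so that $v\ge\mu^*+\lambda=\mu_j+d_j$ for every $j$. Lemma 6(a) and (6) give $\sum_j\mathbb E\tau_j(v)\le n/4$. Thus $\sum_{j\ne i}\tau_j(v)\le n/2$ with probability at least $1/2$. Independently, $\tau_i(v)>1/d^2$ with probability $\gtrsim\min\{1,d/y\}$ by Lemma 6(c). Since $1/d^2\le n/2$, Lemma 5(b) gives the claim.

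For (b) let $v=\mu^*-x$, and note that $\lambda\le x$. Split the arms into two sets.

- If $\Delta_j>2x$, then $v\ge\mu_j+d_j/3$. By Lemma 6(a) and (6), the sum of $\mathbb E\tau_j(v)$ over these arms is at most $n/8$.
- The other $N(2x)$ arms have $v\ge\mu_j-x$. By Lemma 6(d), the sum of $\mathbb E\min\{n,\tau_j(v)\}$ over them is at most $n/8$ when $c_1$ is small.

Again $\sum_{j\ne i}\tau_j(v)\le n/2$ with probability at least $1/2$. Since $v\le\mu_i-x/2$, Lemma 6(b) shows that, independently, $\tau_i(v)=\infty$ with probability $\gtrsim x/y$. When both occur, $T_i\ge n/2$ by Lemma 5(b). ∎

### Part 3: Comparison with MOSS

By (5) it suffices to prove $\mathbb EU_i\lesssim BL^2\,\mathbb ET_i$. The event $\mathcal E^c$ contributes at most $1\le\mathbb ET_i$ to the left side, so work on $\mathcal E$.

Suppose UCB chooses arm $i$ after $s$ pulls. Summing the lower bounds on $s'$ from (4) gives $n\ge\sum_j8L/(3w_s+\Delta_j)^2$, so $3w_s\ge\lambda$. Also $3w_s\ge\Delta_i$. Therefore $U_i\lesssim L/d_i^2$.

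*Case 1: $N(G/8)\ge r$.* By (U3), $U_i\lesssim L/d^2$ with $d=\max\{d_i,G\}$. Lemma 10(a) gives $\mathbb ET_i\gtrsim1/(Bd^2)$.

*Case 2: $N(G/8)<r$.* Let $x=\min\{G/16,\,c_1y/r\}$. Then $x\gtrsim y/(BL)$ and $xN(2x)\le c_1y$. If $2d_i\le x$, Lemma 10(b) gives $\mathbb ET_i\gtrsim n/(BL)$, while $U_i\le n$. Otherwise Lemma 10(a) with $d=d_i$ gives $\mathbb ET_i\gtrsim1/(BLd_i^2)$.

In every case $\mathbb EU_i\lesssim BL^2\,\mathbb ET_i$. ∎

## 5 Proof of Theorem 3

I build a member of $\mathcal M$ from Prune with a narrow gate, and compare $\pi$ with it on the example.

### Part 0: The Arms That Pass

Order the arms so that $\Delta_1\le\dots\le\Delta_K$ and let $M=N(G)$. Let $S$ consist of the $\min\{r,M\}$ arms among $1,\dots,M$ with the largest values of $\underline\gamma_{i,u}$, computed from the UCB index.

**Lemma 11.** *The following hold for Prune and any $\mu\in\mathbb R^K$.*

*(a) On $\mathcal E$, every arm that passes is in $S$, and no arm of $S$ is discarded.*

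*(b) On $\mathcal E$, $\min\{T_i,u\}\lesssim1+L/(\Delta_i+G)^2$ for all $i$.*

*(c) On $\mathcal E$, if $\Delta_i>2\Delta_j$ for some $j\in S$, then $T_i\le1+288L/\Delta_i^2$.*

*(d) $\mathbb P\{i\in S\}\le r/i$, and $\mathbb P\{S\cap\{1,\dots,q\}=\emptyset\}\le(1-q/M)^r$ for $1\le q\le M$.*

*Proof.* By (U1) only arms in $\{1,\dots,M\}$ pass. By Lemma 5(c) they do so in decreasing order of $\underline\gamma_{i,u}$, with none skipped. This gives (a).

An arm with $\Delta_i>G$ is pulled only before the gate closes, so (b) follows from (U1) and $u\lesssim L/G^2$. Part (c) follows from (4), because arm $j$ is always available.

For (d), note that the variables $\underline\gamma_{i,u}-\mu_i$ are i.i.d. Exchanging two means as in Lemma 5(d) shows that $\mathbb P\{i\in S\}$ is non-increasing in $i$. These probabilities sum to at most $r$, which proves the first claim. Next, replace $\mu_1,\dots,\mu_M$ by $\mu_q$. This lowers the first $q$ arms and raises the others, so it can only make $S$ more likely to miss $\{1,\dots,q\}$. After the replacement $S$ is a uniformly random subset, which proves the second claim. ∎

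### Part 1: A Minimax Optimal Competitor

Define $\pi_r$ as follows. Pull each arm $\lceil2048L\rceil$ times, in random order. Call an arm *plausible* if its empirical mean is within $1/4$ of the largest. If more than $K/L$ arms are plausible, restart with MOSS. Otherwise restart with Prune, using $G=y$ and the given $r$.

Except with probability $n^{-2}$, all the empirical means in the first stage are accurate to $1/16$. In that case arms with gap at most $1/8$ are plausible, and arms with gap above $3/8$ are not.

I claim that $\pi_r\in\mathcal M$ for every $r$. It is symmetric, its first stage costs $\lesssim KL\Delta_{\max}$, and the MOSS branch costs at most $39\sqrt{nK}+K\Delta_{\max}$. The failure events cost $\lesssim\Delta_{\max}$. Outside them, Prune is used only if $N(1/8)\le K/L$.

In the Prune branch the arms that pass have gap at most $y$, so they cost at most $ny=\sqrt{nK}$. By Lemma 11(b) the other arms cost

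$$\lesssim\sum_i\Delta_i\Big(1+\frac L{(\Delta_i+y)^2}\Big)\lesssim K\Delta_{\max}+\frac{N(1/8)L}y+KL\le K\Delta_{\max}+\sqrt{nK}+KL.$$

Since $KL\lesssim\sqrt{nK}$, the claim holds once $D$ exceeds a universal constant.

### Part 2: The Ratio

Suppose first that $\pi$ is $A$-sub-UCB. If $K\le1024AL^4$, then $AB^2\gtrsim K/L^4$ trivially. Otherwise let $m=\lceil\sqrt{K/A}\,\rceil$. Then $16AmL\le K$, and we let $\mu$ be given by (2).

Since $2m\le K/L$, the strategy $\pi_r$ enters its Prune branch with probability at least $1-n^{-2}$, both at $\mu$ and at each $\mu^i$.

Take $r=\lceil2L\rceil$. At $\mu$ we have $M=2m$, so by Lemma 11(d) the set $S$ contains an optimal arm except with probability $2^{-r}\le1/n$. Parts (a)–(c) of that lemma give

$$R^*_\mu\le R^{\pi_r}_\mu\lesssim KL+\frac{m\Delta L}{y^2}+\frac{rL}\Delta.$$

The first term covers the first stage and the poor arms. The second covers the first $u$ pulls of the arms with gap $\Delta$, and the third covers those of them that pass. Dividing by the bound in Lemma 9 and using $K\Delta\le1$,

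$$\frac1B\le\frac{R^*_\mu}{R^\pi_\mu}\lesssim\frac{L^2}m+\frac{AmL^2}K\lesssim L^2\sqrt{\frac AK}.$$

Hence $AB^2\gtrsim K/L^4$.

Now drop the sub-UCB assumption, which was used only at the vectors $\mu^i$. The gate of $\pi_{K+1}\in\mathcal M$ never closes, so its Prune branch is UCB. Writing $\Delta^i_j$ for the gaps of $\mu^i$,

$$R^*_{\mu^i}\lesssim KL+R^{\rm ucb}_{\mu^i}\lesssim\sum_{j\ne i}\frac L{\Delta^i_j},$$

with constants that do not depend on $A$ or $m$. Thus $\pi$ satisfies (1) at every $\mu^i$ with $A=CB$, for a constant $C\ge1$. Running the argument above with this $A$ yields $B^3\gtrsim K/L^4$. ∎

## 6 Proof of Theorem 4

Use Prune with

$$G=y/\sqrt B,\qquad r=\lceil BL\rceil,$$

and keep the notation of Lemma 11. We may assume $\Delta_{\max}>0$.

### Part 1: What Every Competitor Must Pay

Fix $\pi'\in\mathcal M$. Let $R$ be its regret at $\mu$, let $T'_i$ be its pull counts, and put $\varepsilon=4R/n$.

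Part (b) of the next lemma combines a symmetry argument, in the spirit of Garivier et al. (2019), with a truncated likelihood ratio, as used for multiple optimal arms by Ji et al. (2026).

**Lemma 12.** *(a) $\mathbb ET'_i\gtrsim(\Delta_i+y)^{-2}$ for all $i$. In particular $R\gtrsim\Delta_{\max}$.*

*(b) If $\Delta_i>\varepsilon$, then*
$$\mathbb ET'_i\gtrsim\frac1{N(\varepsilon)}\min\Big\{n,\frac1{L\Delta_i^2}\Big\}.$$

*Proof.* For (a), apply Lemma 8 with $z=8Dy$, which is at most one for large $n$. The gaps of $\mu'$ are at most $2$, so $R^{\pi'}_{\mu'}\le2D\sqrt{nK}=nz/4$.

For (b), let $s=\lfloor\min\{n/2,\,1/(L\Delta_i^2)\}\rfloor$. If $s=0$, the claim follows from (a). Otherwise fix $1\le k\le s$ and an arm $j$ with $\Delta_j\le\varepsilon$. Let $\tilde\mu$ be $\mu$ with the means of $i$ and $j$ exchanged, and put $\delta=\mu_j-\mu_i\in(0,\Delta_i]$.

Stop the interaction when either of the two arms has been pulled $k$ times, or at time $n$. Let $F$ be the event that it stops with arm $j$ at $k$ pulls. By symmetry, $\mathbb P_{\tilde\mu}\{F\}\le\mathbb P_\mu\{T'_i\ge k\}$.

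Let $Z_i,Z_j$ be the sums of the noise observed from the two arms by the stopping time. On $\mathcal E$ both are at most $\sqrt{8Ls}$ in absolute value. The stopped log-likelihood ratio of $\mu$ to $\tilde\mu$ is then at most

$$\delta(Z_j-Z_i)+s\delta^2\le2\delta\sqrt{8Ls}+s\delta^2<7.$$

Hence $\mathbb P_\mu\{F\}\le e^7\,\mathbb P_{\tilde\mu}\{F\}+n^{-2}$. Since $T'_j\ge k$ implies $F$ or $T'_i\ge k$,

$$\mathbb P_\mu\{T'_j\ge k\}\le(1+e^7)\,\mathbb P_\mu\{T'_i\ge k\}+n^{-2}.$$

Summing over $k$ and $j$,

$$\mathbb E\sum_{j:\Delta_j\le\varepsilon}\min\{T'_j,s\}\le(1+e^7)N(\varepsilon)\,\mathbb ET'_i+\frac{Ks}{n^2}.$$

The arms with gap above $\varepsilon$ receive at most $R/\varepsilon=n/4$ pulls in expectation. So with probability at least $1/2$ the other arms receive at least $n/2\ge s$ pulls in total. The left side is therefore at least $s/2$, and (b) follows. ∎

### Part 2: Regret Decomposition

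Let $q=\lceil M/B\rceil$. By Lemma 11(d), $S$ contains one of the best $q$ arms except with probability $e^{-r/B}\le1/n$. This failure and $\mathcal E^c$ together cost $\lesssim\Delta_{\max}\lesssim R$. Outside these events every pull is of one of three kinds.

1. *One of the first $u$ pulls of an arm.* By Lemmas 11(b) and 12(a), these cost
$$\lesssim\sum_i\frac{L\Delta_i}{(\Delta_i+G)^2}\le BL\sum_i\frac{\Delta_i}{(\Delta_i+y)^2}\lesssim BLR.$$

2. *A pull of an arm $i\in S$ with $\Delta_i>\max\{\varepsilon,2\Delta_q\}$.* Here $T_i\lesssim\min\{n,L/\Delta_i^2\}$ by Lemma 11(c), and $\mathbb P\{i\in S\}\le r/i\le r/N(\varepsilon)$. By Lemma 12(b), the expected cost is $\lesssim rL^2R\lesssim BL^3R$.

3. *A pull of an arm with $\Delta_i\le\max\{\varepsilon,2\Delta_q\}$.* These cost at most $4R+2n\Delta_q$.

It remains to bound $n\Delta_q$. If $\Delta_q\le\varepsilon$, it is at most $4R$. Otherwise $N(\varepsilon)\le q-1<M/B$. Since $B\ge2$, the arms $q,\dots,M$ number at least $M/2$, and their gaps lie in $[\Delta_q,G]$. Therefore

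$$R\overset{(a)}\gtrsim B\Delta_q\min\Big\{n,\frac1{LG^2}\Big\}\overset{(b)}=n\Delta_q\min\Big\{B,\frac{B^2}{KL}\Big\}\overset{(c)}\ge\frac{n\Delta_q}{BL},$$

where (a) sums Lemma 12(b) over these arms, (b) substitutes $G$, and (c) uses $B^3\ge K$.

Altogether $R^{\rm prune}_\mu\lesssim BL^3R$. Taking the infimum over $\pi'$ gives $R^{\rm prune}_\mu\lesssim BL^3R^*_\mu$.

### Part 3: Comparison with UCB

Run Prune and UCB on the same rewards, so that they agree until the gate closes. The event $\mathcal E^c$ costs at most $\Delta_{\max}\le R^{\rm ucb}_\mu$. Suppose that $\mathcal E$ holds and the gate closes. Then $|S|=r\le K$, and UCB has already paid at least $u\sum_{i\in S}\Delta_i$.

If $i,j\in S$ and $\Delta_j\le\Delta_i$, then (4) at the last pull of arm $i$ gives $T_j\ge(T_i-1)/9\ge T_i/18$. So Prune pulls the $k$th best arm of $S$ at most $18n/k$ times. By Chebyshev's sum inequality,

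$$\sum_{i\in S}\Delta_iT_i\le\frac{18n(1+\log r)}r\sum_{i\in S}\Delta_i\lesssim\frac K{B^2}\cdot u\sum_{i\in S}\Delta_i.$$

Taking expectations proves $R^{\rm prune}_\mu\lesssim(1+K/B^2)R^{\rm ucb}_\mu$.

Finally, if $B=2\sqrt K$, then $ru>n$ and the gate never closes. Prune is then UCB, and Part 2 gives $R^{\rm ucb}_\mu\lesssim\sqrt KL^3R^*_\mu$. ∎

**Remark 13.** Lemma 12(b) and (U1) also give $R^{\rm ucb}_\mu\lesssim L^2N(4R/n)\,R$. So a member of $\mathcal M$ can beat UCB by a polynomial factor only if polynomially many arms have gaps within a constant multiple of its average regret per round. Some crowd of good arms, as in (2), is necessary.

## 7 Conclusions

The sub-UCB property repairs a known failure of MOSS at the price of a polynomial loss on other instances. Losing a factor $A$ to UCB and a factor $B$ to MOSS is possible exactly when $AB^3\gtrsim K$, up to logarithms. Against the best symmetric minimax optimal strategy for each instance, the optimal ratio is $K^{1/3}$, again up to logarithms. Several questions remain.

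**Logarithmic Factors.** The upper and lower bounds differ by powers of $\log n$, so they identify the exponents when $\log n=K^{o(1)}$. I have not shown that Switch or Prune attains the minimax rate without logarithmic loss. It would be interesting to attain both trade-offs from within $\mathcal M$.

**Shorter Horizons.** The assumption $n\ge K^3$ makes the poor arms in (2) cheap to reject. For shorter horizons their cost matters, and the optimal ratios are open.

**Other Noise Models.** Theorem 1 applies to any model that contains standard Gaussian noise, including the subgaussian model of Lattimore (2015). The upper bounds use the Gaussian assumption to show that the competitor must explore. The exponents may be larger when some arms can have much smaller variance than others.

## References

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

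P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47, 2002.

M. Bayati, N. Hamidi, R. Johari and K. Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121, 2020.

R. de Heide, J. Cheshire, P. Ménard and A. Carpentier. Bandits with many optimal arms. *NeurIPS*, 2021.

A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2), 2019.

M. Jedor, J. Louëdec and V. Perchet. Be greedy in multi-armed bandits. arXiv:2101.01086, 2021.

K. Ji, Q. Di, Q. Zhao, H. Zhao and Q. Gu. Bandits with multiple optimal arms: Minimax regret and non-adaptivity. arXiv:2609.38659, 2026.

T. Lattimore. Optimally confident UCB: Improved regret for finite-armed bandits. arXiv:1507.07880, 2015.

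T. Lattimore. Regret analysis of the anytime optimally confident UCB algorithm. arXiv:1603.08661, 2016.

T. Lattimore. Refining the confidence level for optimistic bandit strategies. *Journal of Machine Learning Research*, 19(20), 2018.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

H. Qin, K.-S. Jun and C. Zhang. Achieving adaptivity and optimality for multi-armed bandits using exponential Kullback–Leibler Maillard sampling. arXiv:2502.14379, 2025.

R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2(4), 1992.

C. Xiao et al. On the optimality of batch policy optimization algorithms. arXiv:2104.02293, 2021.

Y. Zhu and R. Nowak. On regret with multiple best arms. arXiv:2006.14785, 2020.

## A Proof of Lemma 6

Assume $\mu_i=0$ and drop the subscript $i$. Let $Z_s=s\hat\mu_s$, which is a standard Gaussian random walk. Maximising over $s$ shows that $sb_s\le2/y$.

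**Part (a).** Let $Y_s=Z_s-xs$ and $\sigma=\inf\{s\ge1:Y_s<-2/y\}$. Then $\tau(x)\le\sigma$.

The increments of $-Y$ are distributed as $X\sim\mathcal N(x,1)$. By log-concavity of the Gaussian density, for every $a\ge0$,

$$\mathbb E[X-a\mid X>a]\le\mathbb E[X\mid X>0]\le x+1.$$

The expected overshoot at time $\sigma$ is therefore at most $3$, and Wald's identity gives

$$x\,\mathbb E\sigma=-\mathbb EY_\sigma\le2/y+3\le5/y.\tag{7}$$

This proves the first bound. For the second, $s\ge16L/x^2$ implies $b_s\le x/2$, and hence

$$\mathbb P\{\tau(x)>s\}\le\mathbb P\{\hat\mu_s\ge x/2\}\le e^{-sx^2/8}.$$

Summing over $s$ gives $\mathbb E\tau(x)\lesssim L/x^2$.

**Part (d).** Let $\sigma'=\inf\{s\ge1:Z_s+xs<-2/y\}$, so that $\tau(-x)\le\sigma'$. Over the first $s$ steps, the law of the walk with drift $+x$ has density $e^{2xY_s}$ with respect to the law of $Y$. Using (7) and $Y_\sigma<0$,

$$\mathbb P\{\sigma'=\infty\}=1-\mathbb Ee^{2xY_\sigma}\le\frac{10x}y,\qquad\qquad\mathbb E[\sigma';\sigma'<\infty]=\mathbb E[\sigma e^{2xY_\sigma}]\le\frac5{xy}.$$

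When $nx^2\ge1$, these give $\mathbb E\min\{n,\sigma'\}\le15nx/y$.

**Parts (b) and (c).** The covariance of $\hat\mu_s$ and $\hat\mu_{s'}$ is $\min\{1/s,1/s'\}$, so we may take $\hat\mu_s=W_{1/s}$ for a standard Brownian motion $W$. Then $b_s=\beta(1/s)$, where

$$\beta(t)=\sqrt{4t\log\max\{1,t/y^2\}}.$$

For $t_1\ge4y^2$, let $F(t_1)$ be the event that $W_t-W_{t_1}\ge-\beta(t)$ for all $t\ge t_1$. Apply the maximal inequality on each interval $[2^ky^2,2^{k+1}y^2]$ with $k\ge2$ to obtain

$$\mathbb P\{F(t_1)^c\}\le\sum_{k\ge2}\exp\Big(-\frac{4\cdot2^ky^2\,k\log2}{2\cdot2^{k+1}y^2}\Big)=\sum_{k\ge2}2^{-k}=\frac12.$$

By the reflection principle, a Brownian motion stays above $-x$ for a period of length $4y^2$ with probability

$$\mathbb P\{|\mathcal N(0,1)|\le x/(2y)\}\gtrsim\min\{1,x/y\}.$$

For (b), take $t_1=4y^2$. The events $\{\min_{t\le t_1}W_t\ge-x\}$ and $F(t_1)$ are independent. Together they imply $W_t+\beta(t)\ge-x$ for all $t$, and so $\tau(-x)=\infty$.

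For (c), take $t_1=x^2+4y^2$. The three events

$$\{W_{x^2}\ge2x\},\qquad\Big\{\min_{x^2\le t\le t_1}(W_t-W_{x^2})\ge-x\Big\},\qquad F(t_1)$$

are independent, and the first has constant probability. Together they imply $W_t+\beta(t)\ge x$ for all $t\ge x^2$, and so $\tau(x)>1/x^2$. ∎

## B Table of Notation

| Symbol | Meaning |
|---|---|
| $L,\ y$ | $\log n$ and $\sqrt{K/n}$ |
| $N(x)$ | number of arms with gap at most $x$ |
| $\Theta$ | mean vectors with all gaps at most one |
| $\mathcal M,\ R^*_\mu$ | symmetric minimax optimal strategies, and their smallest regret at $\mu$ |
| $\gamma_{i,s},\ \underline\gamma_{i,s}$ | index of arm $i$ after $s$ pulls, and its running minimum |
| $\tau_i(v)$ | first pull count at which the index of arm $i$ is below $v$ |
| $w_s,\ \mathcal E$ | $\sqrt{8L/s}$, and the event that all estimates are this accurate |
| $G,\ r,\ u$ | accuracy, capacity and pull threshold of the gate |
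| $M,\ S$ | $N(G)$, and the first $\min\{r,M\}$ of these arms in line for the gate |
| $\lambda,\ d_i$ | solution of $\sum_j(\Delta_j+\lambda)^{-2}=n/(8L)$, and $\Delta_i+\lambda$ |
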